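# Offline Reweighting for Average Reward MDPs: Sharp Error Bounds for Every Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a policy from a fixed dataset in an average reward Markov decision process (MDP) with misspecified linear value functions. The guarantee of Powell, Kwon, Xie and Lyu multiplies one ellipsoidal coverage ratio by both $\sqrt{d/N}$ and the misspecification level. We replace this product by the cheapest way of writing the comparator's mean feature as a signed combination of observed features. Noise is charged to the $\ell_2$ norm of the weights, and misspecification only to their $\ell_1$ norm. The factor $\sqrt d$ disappears along any prescribed family of polynomially many directions. Up to logarithms the new bound is never larger than the old one, and both of its terms can be smaller by unbounded factors. We prove a corresponding lower bound for every design. Our method learns the weights first and then extracts a single softmax policy, without covering the policy class.

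## 1 Introduction

An offline reinforcement learning (RL) agent can only compete with policies that its data cover. With linear function approximation, the relevant object is the comparator's mean feature $\phi^\mu\in\mathbb R^d$. Coverage is usually measured by $\|\phi^\mu\|_{\Lambda^{-1}}$, where the rows of $\Phi$ are the $N$ observed features and $\Lambda=\Phi^\top\Phi+I$.

For average reward MDPs, the strongest result of this kind that we know is Theorem 5.1 of Powell et al. [2025]. Let $B$ bound the norm of the value parameters, and let $\zeta$ be the sum of the realizability and closedness errors. Apart from an optimization error, their actor-critic method satisfies

$$J^\mu-J^{\pi_{\rm out}}\le \tilde O(B\sqrt d)\,\|\phi^\mu\|_{\Lambda^{-1}}+\zeta\big(1+2\sqrt N\|\phi^\mu\|_{\Lambda^{-1}}\big).\tag{1}$$

Two features of the method limit this bound. The critic uses least squares, whose implicit sample weights can amplify a uniform model error far more than other weights would. The actor reuses the data, so the analysis covers the policy class and pays $\sqrt d$ whatever the confidence set. This leads to our question:

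> *For a given dataset, how much do noise and misspecification really cost in offline average reward RL?*

We answer in terms of the modulus

$$\Omega_\sigma(f)=\min_{\alpha\in\mathbb R^N}\Big\{\sigma\|\alpha\|_2+\zeta\|\alpha\|_1+D\|f-\Phi^\top\alpha\|_2\Big\},\tag{2}$$

where $D=O(B)$ in the setting of (1).

- One policy has error $O(\zeta+\Omega_\sigma(\phi^\mu))$ against all comparators, with $\sigma=\tilde O(B\sqrt d)$. Bound (1) corresponds to inserting ridge weights in (2).
- Along polynomially many prescribed directions, $\sigma=\tilde O(B)$ suffices. In particular, $\sqrt d\,\|\Lambda^{-1/2}\phi^\mu\|_2$ in (1) can be replaced by $\|\Lambda^{-1/2}\phi^\mu\|_1$.
- Every design and target $f$ embed in a pair of MDPs where an error of order $\min\{1,\zeta+\Omega_B(f)\}$ is unavoidable.

Our main algorithm is not computationally efficient in general. Appendix B gives an efficient variant for dictionaries of polynomial size, with one additional error term.

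### 1.1 Additional Related Work

Mean feature coverage originates with Zanette et al. [2021]. Gabbianelli et al. [2024] obtain an $\epsilon^{-4}$ sample complexity for average reward linear MDPs. Hong and Tewari [2024] and Neu and Okolo [2025] obtain $\epsilon^{-2}$ for discounted ones. Zurek et al. [2025] treat the tabular average reward problem.

We borrow several ideas. The modulus (2) is of the type used by Donoho [1994] for estimating one linear functional. Sample weights are used for estimation by Hirshberg and Wager [2021], and as test functions by Zanette and Wainwright [2022]. Li and Jiang [2026] use them for dimension-free evaluation of a *fixed* policy. Zanette et al. [2019] measure extrapolation by an $\ell_1$ norm. Our extraction step adapts recursive regularization [Allen-Zhu, 2018, Foster et al., 2019] to a nonconvex objective, in the manner of Borwein and Preiss [1987]. Section 5.1 discusses the closest results.

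## 2 Notation

We write $x=(s,a)$ and $\|f\|_{sp}=\sup f-\inf f$. Unmarked norms are Euclidean. The letter $c$ denotes an absolute constant that may change between occurrences. We take $N,A\ge2$ and $\delta\in(0,1/2)$, and set $\iota=\log(NA/\delta)$.

## 3 Preliminaries

### 3.1 Average Reward MDPs

The MDP has a measurable state space, $A$ actions, a kernel $P$ and rewards $r(x)\in[0,1]$. We evaluate a stationary policy from its worst initial state:

$$J^\pi=\inf_s\liminf_{T\to\infty}\frac1T\,\mathbb E^\pi_s\sum_{t<T}r(x_t).$$

With $s'\sim P(\cdot|x)$, the Bellman operators are

$$T^\pi f(x)=r(x)+\mathbb E\sum_a\pi(a|s')f(s',a),\qquad T^*f(x)=r(x)+\mathbb E\max_af(s',a).$$

A *comparator* is a distribution $\mu$ on state-action pairs whose state marginal equals $\int P(\cdot|x)\mu(dx)$. We put $J^\mu=\mathbb E_\mu r$. In a unichain MDP, every policy $\pi$ gives a comparator with $J^\mu=J^\pi$.

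### 3.2 Offline RL

The data are $(x_i,r_i,s_i')_{i=1}^N$ with $r_i=r(x_i)$. The *design* $x_1,\dots,x_N$ is arbitrary. Given the design, the next states $s_i'\sim P(\cdot|x_i)$ are independent. All probabilities are conditional on the design.

### 3.3 Function Approximation

The feature map $\phi$ is known and $\|\phi(x)\|\le1$. Write $\phi_i=\phi(x_i)$, $\phi^\mu=\mathbb E_\mu\phi$ and $q_w=\phi^\top w$. A softmax policy has the form $\pi(a|s)\propto e^{q_\theta(s,a)}$ with $\theta\in\mathbb R^d$.

Let $W\ni0$ be a closed convex subset of the ball of radius $B\ge1$. Let $H\le4B$ be a known upper bound on $2+\sup_{w\in W}\|q_w\|_{sp}$. We combine a value parameter $w$ and a gain $J\in[-1,1]$ into

$$z=(w,BJ)\in Z:=W\times[-B,B].$$

Then $\|z\|\le2B$, and $Z$ has diameter at most $3B$. The Bellman residuals of $z$ are

$$e^\pi_z=T^\pi q_w-J-q_w,\qquad e_z=T^*q_w-J-q_w.$$

**Assumption 3.1.**

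*(i) (Realizability.) For every softmax $\pi$ there is $z^\pi\in Z$ with $\|e^\pi_{z^\pi}\|_\infty\le\kappa$.*

*(ii) (Closedness.) For every $z\in Z$ there is $y$ with $\|y\|\le D$ and $\|e_z-q_y\|_\infty\le\varepsilon$.*

We set $\zeta=\kappa+\varepsilon$. We may assume $\kappa\le1$, since $z=0$ achieves this. Assumption 3.3 of Powell et al. implies Assumption 3.1 with $D=2B$; see Appendix A.

If $J$ is the gain component of $z^\pi$, summing $e^\pi_{z^\pi}$ along a trajectory telescopes to

$$J^\pi\ge J-\kappa.\tag{3}$$

## 4 Algorithm Details

Give each index an independent label. The label is $0$ or $\star$ with probability $1/3$ each, and $j\in\{1,\dots,m\}$ with probability $1/(3m)$ each, where $m=\lceil\log_2N\rceil$. Let $I_j$ be the set of indices with label $j$. The fold $I_\star$ is used only in the analysis.

Put $\tau=B/\sqrt N$ and $\psi_{i,a}=(\phi(s_i',a)-\phi_i,\,-1/B)$, so that $\|\psi_{i,a}\|\le3$. Define soft temporal differences and empirical Lagrangians by

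$$g_i(z)=r_i+\tau\log\Big(\frac1A\sum_ae^{\psi_{i,a}^\top z/\tau}\Big),\qquad L_j(\alpha,z)=J+\frac{\sum_{i\in I_j}\alpha_ig_i(z)}{\Pr(\text{label}=j)}.$$

### 4.1 Pessimistic Weight Selection

Unrestricted weights would overfit, so we charge for their complexity. A *dictionary* is a finite set $\mathcal U$ of unit vectors in $\mathbb R^N$ with a positive probability vector $p$. Both may depend on the design. Define

$$\rho(\alpha)=\min\Big\{\sum_{u}|t_u|\Big(H\sqrt{\log(1/p(u))}+B\iota^4\Big):\ \alpha=\sum_{u\in\mathcal U}t_uu\Big\},$$

with $\rho=\infty$ outside the span of $\mathcal U$. Note that $\rho(\alpha)\ge B\iota^4\|\alpha\|_2$. The first stage finds a maximizer $\hat\alpha$ of

$$\hat J=\max_{\|\alpha\|_2\le1}\Big\{\min_{z\in Z}L_0(\alpha,z)-c_0\rho(\alpha)-2\kappa\|\alpha\|_1\Big\}.\tag{4}$$

### 4.2 Policy Extraction

Associate with $z$ the policy $\pi_z(a|s)\propto e^{q_w(s,a)/\tau}$. The gradient of the Lagrangian at $z$ measures how far the weights are from being stationary for $\pi_z$. We therefore want a point that is nearly stationary *on unseen data*. Empirical minimization does not obviously provide one, since gradients of nonsmooth losses need not converge uniformly at a dimension-free rate [Foster et al., 2018]. We instead shrink the search region geometrically, using a fresh fold at each scale.

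**Algorithm 1** (Average Reward Reweighting)

1. Draw the labels and solve (4).
2. Set $z_0=0$, $b_k=2^{1-k}B$ and $\eta=c_1\iota^3\|\hat\alpha\|_2$.
3. For $j=1,\dots,m$, choose
$$z_j\in\arg\min_{z\in Z}\{L_j(\hat\alpha,z)+R_j(z)\},\qquad R_j(z)=6\eta\sum_{k=0}^{j-1}\frac{\|z-z_k\|^2}{b_k}.$$
4. Output $\pi_{\rm out}=\pi_{z_m}$.

Here $c_1$ and then $c_0$ are sufficiently large absolute constants. Optimizers and the points $z^\pi$ are selected measurably.

## 5 Main Results

**Theorem 5.1.** *Under Assumption 3.1, for any dictionary, the following holds with probability at least $1-\delta$. For all comparators $\mu$ and all $\alpha\in\mathbb R^N$,*

$$J^\mu-J^{\pi_{\rm out}}\le\underbrace{c\,\rho(\alpha)}_{\text{Uncertainty}}+\underbrace{(2\kappa+\varepsilon)(1+\|\alpha\|_1)}_{\text{Misspecification}}+\underbrace{D\|\phi^\mu-\Phi^\top\alpha\|}_{\text{Imbalance}}.$$

The weights $\alpha$ are ours to choose in the analysis. Although they range over $\mathbb R^N$, a dictionary with logarithmic size $O(d\log N)$ captures the best ones for every comparator. Any directions of special interest, which we call *templates*, can be added cheaply.

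**Corollary 5.2.** *Fix templates $f_1,\dots,f_M\in\mathbb R^d$, possibly none, which may depend on the design. There is a dictionary for which, with probability at least $1-\delta$, every comparator and every decomposition $\phi^\mu=f_0+\sum_kt_kf_k$ satisfy*

$$J^\mu-J^{\pi_{\rm out}}\le c\Big(\zeta+\Omega_{\sigma_0}(f_0)+\sum_{k=1}^M|t_k|\,\Omega_{\sigma_1}(f_k)\Big),\tag{5}$$

*where $\sigma_0=H\sqrt{d\iota}+B\iota^4$ and $\sigma_1=H\sqrt{\log 2M}+B\iota^4$. Without templates, the algorithm needs neither $\varepsilon$ nor $D$.*

The modulus is also a lower bound for every design, once two auxiliary coordinates are appended.

**Theorem 5.3.** *Let $\phi_1,\dots,\phi_N,f$ lie in the unit ball of $\mathbb R^d$. Let $B\ge8$, $\zeta\in[0,1]$ and $n\ge N$, and let $\Omega$ be the value of (2) with $\sigma=D=B$. There are two unichain MDPs with two actions and common rewards, features and design, such that:*

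*(a) The observed features are $\frac12(\phi_i,0,1)$ for $i\le N$, and $n$ copies each of $\frac12(0,0,1)$ and $\frac12(0,1,1)$.*

*(b) Assumption 3.1 holds with $W$ the ball of radius $B$, $\kappa=\varepsilon=\zeta/2$ and $D=4B$. Part (ii) also holds for every $e_z^\pi$. In each MDP, an optimal comparator has modulus $\Omega_B(\phi^{\mu})\le2\Omega+\zeta+B/\sqrt n$.*

*(c) Any algorithm returning a stationary policy has, in one of the two MDPs, suboptimality at least $\min\{1,\Omega+\zeta\}/16$ with probability at least $1/3$.*

Thus (5) is sharp up to logarithms when $\phi^\mu$ is one of polynomially many templates. Without templates, the two moduli differ by more than a constant only in the coefficient of $\|\alpha\|_2$. That term vanishes as the design is replicated. The irreducible error is therefore determined up to a constant: capped at one, it is

$$\zeta\big(1+\min\{\|\alpha\|_1:\Phi^\top\alpha=\phi^\mu\}\big).$$

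We do not claim that the sum in (5) is optimal for every decomposition.

### 5.1 Comparison with prior work

**Recovering (1).** The ridge weights $\alpha=\Phi\Lambda^{-1}f$ satisfy $\|\alpha\|_2\le\|f\|_{\Lambda^{-1}}$ and $\|f-\Phi^\top\alpha\|=\|\Lambda^{-1}f\|\le\|f\|_{\Lambda^{-1}}$. Hence

$$\Omega_\sigma(f)\le(\sigma+D+\zeta\sqrt N)\|f\|_{\Lambda^{-1}},$$

and (5) implies (1) up to powers of $\iota$. There is no optimization term, and the output is a single policy. If $W$ includes a span constraint, $B\sqrt d$ improves further to $H\sqrt d+B$.

**Misspecification.** Take scalar features, with $N/k^2$ of them equal to $1$, the others equal to $1/k$, and $\phi^\mu=1$. The ridge weights have $\ell_1$ norm of order $k$, and (1) charges $k\zeta$. Uniform weights on the first group have an $\ell_2$ norm of the same order and are charged only $O(\zeta)$.

Amortila et al. [2024] avoid amplification in discounted offline RL under concentrability, and observe that this is impossible in the worst case under transfer coefficients. Our results determine the amplification design by design, including when no density ratio exists. Maran and Szepesvári [2026] relate amplification in regression to Lebesgue constants and reduce it by reweighting. They do not treat control.

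**Dimension.** Use the normalized nonzero columns of $\Phi\Lambda^{-1/2}$ as the dictionary, with uniform $p$. These columns have norm at most one, so Theorem 5.1 with ridge weights gives

$$J^\mu-J^{\pi_{\rm out}}\le cB(\iota^4+\sqrt{\log d})\,\|\Lambda^{-1/2}\phi^\mu\|_1+(D+2\zeta\sqrt N)\|\phi^\mu\|_{\Lambda^{-1}}+2\zeta.$$

Li et al. [2022] proved such an $\ell_1$ bound for well-specified contextual bandits with a known context distribution. There the regression targets do not depend on the learned policy, which is the obstacle that Section 4.2 removes.

**Both gains together.** Suppose each standard basis vector is observed $N/d$ times and $\phi^\mu$ is one of them. Then (1) is of order $Bd/\sqrt N+\zeta\sqrt d$. With the basis as templates, (5) is $\tilde O(B\sqrt{d/N})+O(\zeta)$.

## 6 Analysis

Define the population Lagrangian $L(\alpha,z)=J+\sum_i\alpha_ie_z(x_i)$. The argument has three steps. The lemmas are proved in Appendix C.

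**Step 1: The value of (4) is large.** This step involves no policies.

**Lemma 6.1.** *With probability at least $1-\delta/3$, we have $|L_j(\alpha,z)-L(\alpha,z)|\le c\rho(\alpha)$ for $j\in\{0,\star\}$, all $\alpha$ and all $z\in Z$.*

**Lemma 6.2.** *For every comparator $\mu$, every $\alpha$ and every $z\in Z$,*
$$L(\alpha,z)\ge J^\mu-\varepsilon(1+\|\alpha\|_1)-D\|\phi^\mu-\Phi^\top\alpha\|.$$

**Step 2: The extracted policy attains that value.** Let $F=L_\star(\hat\alpha,\cdot)$. The weights are signed, so $F$ need not be convex.

**Lemma 6.3.** *With probability at least $1-\delta/3$, we have $\nabla F(z_m)^\top(z-z_m)\ge-cB\iota^4\|\hat\alpha\|_2$ for all $z\in Z$.*

**Lemma 6.4.** *With probability at least $1-\delta$, the events of Lemmas 6.1 and 6.3 hold and $J^{\pi_{\rm out}}\ge\hat J-\kappa$.*

**Step 3: Completing the proof.** Work on the event of Lemma 6.4. If $\|\alpha\|_2>1$, then $\rho(\alpha)>1$ and Theorem 5.1 is trivial. Otherwise $\alpha$ is feasible in (4), so

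$$J^{\pi_{\rm out}}\ge\hat J-\kappa\ge\min_zL(\alpha,z)-(c+c_0)\rho(\alpha)-2\kappa\|\alpha\|_1-\kappa.$$

Lemma 6.2 now gives the theorem. ∎

## 7 Conclusion

Choosing weights before the policy lets noise and misspecification be charged separately, and avoids covering the policy class. Three limitations remain. We need realizability for all softmax policies. Our data splitting excludes adaptively collected designs, which the martingale argument of Powell et al. can accommodate. Finally, we do not know whether the template-free bound can be attained in polynomial time.

## A Further Discussion of Assumption 3.1

When $W$ is the ball, part (i) is the realizability condition of Powell et al. Their closedness condition asks that for every softmax $\pi$ and $z\in Z$, some $w'\in W$ satisfy $\|T^\pi q_w-J-q_{w'}\|_\infty\le\varepsilon$. Set $y=w'-w$ and take $\pi\propto e^{tq_w}$. Since $\|T^\pi q_w-T^*q_w\|_\infty\le(\log A)/t$, letting $t\to\infty$ along a subsequence gives (ii) with $D=2B$.

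Requiring $w'$ to lie in the same ball as $w$ is in fact too strong. Let $\mu$ be stationary for $\pi$, let $w$ maximize $\mathbb E_\mu q_w$ over $W$, and take $J=-1$. Then $\mathbb E_\mu[T^\pi q_w-J-q_{w'}]\ge1$ for all $w'\in W$, which forces $\varepsilon\ge1$. Their proof works with $\|w'\|=O(B)$ after a change of constants. Our comparisons refer to this repaired version, which gives (ii) with $D=O(B)$.

## B A Computationally Efficient Implementation

Let $W$ be the ball. Assume, as Powell et al. do, that (ii) holds for $e_z^\pi$ for every softmax $\pi$, with known constants. Let $M=|\mathcal U|$ and $\|\alpha\|_{\mathcal U}=\min\{\sum_u|t_u|:\alpha=\sum_ut_uu\}$. Let $X$ be any known nonempty finite set of state-action pairs, and let $\mathcal C$ be the convex hull of their features. In this section, $\lesssim$ and $\tilde O$ hide powers of $\log(NAM/\delta)$.

**Theorem B.1.** *There is an algorithm that solves $\tilde O(N)$ convex programs of size polynomial in $N,d,A,M,|X|$ and has the following property. For each fixed comparator $\mu$ and each fixed $\alpha^*$, with probability at least $1-\delta$ we have $J^\mu-J^{\pi_{\rm out}}\lesssim\gamma^*$, where*

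$$\gamma^*=(B+D)(N^{-1/2}+\|\alpha^*\|_{\mathcal U})+\zeta(1+\|\alpha^*\|_1)+D\|\phi^\mu-\Phi^\top\alpha^*\|+D\operatorname{dist}(\phi^\mu,\mathcal C).$$

The last term vanishes if $\mathcal C$ contains all features. It is at most the preceding term if $X$ contains the design and $\alpha^*$ is a probability vector.

*Proof.* We use the identities (G1)–(G3) of Appendix C and the facts in Appendix F.

**Setup.** Order the indices randomly as $i_1,\dots,i_N$. Divide the first half into $K=\lceil\log_2(3/\delta)\rceil$ runs, each with $m+1$ blocks of length $n=\lfloor N/(2K(m+1))\rfloor$. The claim is trivial if $n=0$ or $\gamma^*>1$. Otherwise $N/n\lesssim1$.

Execute every run for every dyadic $\gamma\in[N^{-1/2},2]$. Put $R=\gamma/(B+D)$. Call $\alpha$ *feasible* if $\alpha=R\sum_{u\in\pm\mathcal U}p_uu$ for a probability vector $p$, and

$$\zeta\|\alpha\|_1+D\operatorname{dist}(\Phi^\top\alpha,\mathcal C)\le\gamma.$$

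Values of $\gamma$ with no feasible point are skipped. We analyze a value $\gamma\in[\gamma^*,2\gamma^*]$. For it, $\alpha^*$ is feasible and $R\ge N^{-1/2}$.

**Sampling.** Let $\alpha^t$ be $\frac N{N-t}\alpha$ with coordinates $i_1,\dots,i_t$ set to zero. With probability at least $1-\delta/3$,

$$\|\Phi^\top(u^t-u)\|\lesssim1\qquad\text{for all }u\in\mathcal U,\ t\le N/2.\tag{6}$$

To see this, keep each index independently with probability $1-t/N$. The norm then has second moment at most one, and (F1) applies with differences $2|u_i|$. Conditioning on keeping exactly $N-t$ indices multiplies failure probabilities by at most $N+1$.

Suppose (6) holds at time $t$, $\alpha$ is feasible, and a distribution $\nu$ satisfies $D\|\Phi^\top\alpha-\phi^\nu\|\le\gamma$. Closedness gives

$$\Big|\sum_i\alpha_i^te^\pi_z(x_i)-\mathbb E_\nu e^\pi_z\Big|\le\varepsilon(1+2\|\alpha\|_1)+D\|\Phi^\top\alpha^t-\phi^\nu\|\lesssim\gamma.\tag{7}$$

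Let $G(\nu,z)$ be $J$ plus the expected soft temporal difference at $x\sim\nu$. It is linear in $\nu$, and convex and $9/\tau$-smooth in $z$. Put $\ell_t(\alpha,z)=J+N\alpha_{i_t}g_{i_t}(z)$.

By (7) and (G3), corresponding tangent planes of $G(\nu,\cdot)$ and of the conditional mean of $\ell_{t+1}(\alpha,\cdot)$ differ by $\tilde O(\gamma)$ on $Z$. The set $Z$ contains a ball of radius $B$. So, as an estimate of $G(\nu,\cdot)$:

- the value of $\ell_{t+1}$ has bias $\lesssim\gamma$ and variance $\lesssim N\gamma^2$;
- its gradient has bias at most $\beta=\tilde O(\gamma/B)$ and second moment at most $V=cN\gamma^2/B^2$.

Whether (6) holds at time $t$ is determined before step $t+1$. For the analysis, whenever it fails, replace the next sample by a uniform index from $\{1,\dots,N\}$ with a fresh next state. The two bounds then hold at every step, and nothing changes on the event (6).

**Weights.** On the first block of a run, use stochastic descent-ascent [Nemirovski et al., 2009]. Update $z_t$ by projected gradient descent on $\ell_t(\alpha_t,\cdot)$ with step $B/\sqrt{nV}$. Update the vector $p$ defining $\alpha_t$ by exponential weights on $\ell_t(\cdot,z_t)$, with step $1/(NRH)$ and KL projection onto the feasible set.

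The gains $NRu_{i_t}g_{i_t}(z_t)$ are bounded by $NRH$ and have second moment at most $2NR^2H^2$. Hence both regret bounds in (F3) have expectation $\lesssim n\gamma$.

Let $\nu_t$ be a distribution on $X$ whose mean feature is closest to $\Phi^\top\alpha_t$, and let bars denote averages over the block. Then

$$\min_zG(\bar\nu,z)\ \succeq\ \frac1n\sum_tG(\nu_t,z_t)\ \succeq\ \frac1n\sum_tG(\mu,z_t)\ \ge\ J^\mu-\tau\log A.$$

Here $\succeq$ allows a nonnegative error of expectation $\lesssim\gamma$. Each error consists of a regret bound, the biases, and martingale averages controlled by the second moments above. The first relation uses convexity and the regret of $z_t$. The second uses the regret against $\alpha^*$. The third follows from (G2) and (8).

**Policy.** Write $G=G(\bar\nu,\cdot)$, extended by $+\infty$ outside $Z$. The pair $(\bar\alpha,\bar\nu)$ satisfies the hypotheses of (7). Put $y_0=0$ and $\lambda_j=2^j\gamma/B^2$. For $j=1,\dots,m$, let $y_j^*$ minimize $G+\frac{\lambda_j}2\|\cdot-y_{j-1}\|^2$. Obtain $y_j$ by projected stochastic gradient descent on this objective, started at $y_{j-1}$. Use a new block, the gradients of $\ell(\bar\alpha,\cdot)$, and steps $1/(\lambda_jt)$.

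By induction, the gradient of the regularizer is no longer than the average norm of the previous sampled gradients. The mean squared distance $a_t$ to $y_j^*$ therefore satisfies

$$a_{t+1}\le(1-1/t)a_t+\frac{\beta^2}{\lambda_j^2t}+\frac{4V}{\lambda_j^2t^2}.$$

Multiplying by $t$ and summing gives $\lambda_j\mathbb E\|y_j-y_j^*\|\lesssim\gamma/B$.

Let $d_j=\lambda_j\|y_{j-1}-y_j^*\|$. By (F4), this is the norm of a subgradient of $G$ at $y^*_j$, and $d_{j+1}\le d_j+2\lambda_j\|y_j-y_j^*\|$. Since $d_1\le4\gamma/B$, we get $\mathbb Ed_m\lesssim\gamma/B$. As $\lambda_m\ge1/\tau$, smoothness yields

$$\nabla G(y_m)^\top(z-y_m)\ge-3Bd_m-cB\lambda_m\|y_m-y_m^*\|\qquad(z\in Z).$$

Let $\pi=\pi_{y_m}$. By Markov's inequality and (G3), with conditional probability at least $1/2$ the run achieves

$$\min_z\{J+\mathbb E_{\bar\nu}e_z^\pi\}\ge J^\mu-\tilde O(\gamma).$$

So some run succeeds with probability at least $1-\delta/3$.

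**Selection.** For every candidate $(\bar\alpha,\pi)$, over all runs and all $\gamma$, put $\tilde\alpha=\bar\alpha^{\lfloor N/2\rfloor}$. Return the policy with the largest score

$$\min_z\Big\{J+\sum_i\tilde\alpha_ig_i^\pi(z)\Big\}-\kappa\|\tilde\alpha\|_1-cB\sqrt\iota\|\tilde\alpha\|_2.$$

The next states in this sum have not been used, and the sum is affine in $z$. By a second moment bound and (F1), it is uniformly within $cB\sqrt\iota\|\tilde\alpha\|_2$ of its conditional mean. This holds for all $O(\iota^2)$ candidates with probability at least $1-\delta/3$.

Evaluating at $z^\pi$ and using (3), each score is at most $J^\pi+\kappa$. By (7), a successful run scores at least $J^\mu-\tilde O(\gamma)$. ∎

## C Proofs of Key Lemmas and Corollary 5.2

Put $g_i^\pi(z)=r_i+\sum_a\pi(a|s_i')\psi_{i,a}^\top z$. Direct calculation gives the following.

- **(G1)** On $Z$, $|g_i|\le H$ and $|g_i^\pi|\le H$. Everywhere, $|g_i(z)-g_i(z')|\le\max_a|\psi_{i,a}^\top(z-z')|$ and $0\preceq\nabla^2g_i\preceq(9/\tau)I$.
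- **(G2)** $|\mathbb Eg_i(z)-e_z(x_i)|\le\tau\log A$ and $\mathbb Eg_i^\pi(z)=e^\pi_z(x_i)$.
- **(G3)** $g_i(z)+\nabla g_i(z)^\top(z'-z)=g_i^{\pi_z}(z')-\tau\,\mathrm{KL}(\pi_z(\cdot|s_i')\,\|\,\mathrm{Unif})$, and the divergence lies in $[0,\log A]$.

Note also that $\tau\|\alpha\|_1\le B\|\alpha\|_2$. The next lemma is proved in Appendix D.

**Lemma C.1.** *Let $(\xi_i,s_i')$ be at most $N$ independent pairs with $|\xi_i|\le a_i$. Fix $z^\circ$ and $b>0$, and let $X_i(z)=\xi_i(g_i(z)-g_i(z^\circ))$. Then*
$$\mathbb E\sup_{\|z-z^\circ\|\le b}\Big|\sum_i\big(X_i(z)-\mathbb EX_i(z)\big)\Big|\le c\,b\,\iota^{3/2}\|a\|_2.$$

*Proof of Lemma 6.1.* Fix $u\in\mathcal U$ and $j\in\{0,\star\}$. Let $Y=\sup_{z\in Z}|L_j(u,z)-\mathbb EL_j(u,z)|$. Apply Lemma C.1 with $\xi_i=3u_i\mathbf 1\{i\in I_j\}$, $z^\circ=0$ and $b=2B$. Since $L_j(u,0)$ has variance at most $2$, we get $\mathbb EY\le cB\iota^{3/2}$.

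Changing the label and next state of index $i$ changes $Y$ by at most $6H|u_i|$. By (F1) and (G2), with probability at least $1-\delta p(u)/6$,

$$\sup_z|L_j(u,z)-L(u,z)|\le c\big(B\iota^{3/2}+H\sqrt{\log(1/p(u))}\big).$$

Take a union bound over $u$ and $j$. The claim follows because $L_j-L$ is linear in $\alpha$. ∎

*Proof of Lemma 6.2.* Stationarity of $\mu$ gives

$$J+\mathbb E_\mu e_z=J^\mu+\mathbb E_\mu\big[\max_{a'}q_w(s,a')-q_w(s,a)\big]\ge J^\mu.\tag{8}$$

With $y$ from Assumption 3.1(ii), the difference $\mathbb E_\mu e_z-\sum_i\alpha_ie_z(x_i)$ is within $\varepsilon(1+\|\alpha\|_1)$ of $y^\top(\phi^\mu-\Phi^\top\alpha)$. ∎

*Proof of Lemma 6.3.* If $\hat\alpha=0$, then $z_m$ minimizes $F=J$ and the claim holds. Assume $\hat\alpha\ne0$.

**Local concentration.** Fix $j\ge1$. Condition on $I_0,\dots,I_{j-1}$ and their next states, which determines $\hat\alpha$ and $z_{j-1}$. The remaining indices have independent labels, and $\star$ is $m$ times as likely as $j$. So

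$$\xi_i=3\hat\alpha_i\big(m\mathbf 1\{i\in I_j\}-\mathbf 1\{i\in I_\star\}\big)$$

is centered and independent of $s_i'$. The function

$$E_j(z)=\sum_i\xi_i\big(g_i(z)-g_i(z_{j-1})\big)$$

differs from $L_j(\hat\alpha,z)-F(z)$ by a constant.

By Lemma C.1, and (F1) with differences $18mb|\hat\alpha_i|$, with probability at least $1-\delta/(3m(m+1))$,

$$\sup_{\|z-z_{j-1}\|\le b}|E_j(z)|\le c\,m\,b\,\iota^{3/2}\|\hat\alpha\|_2\le\eta b/2.$$

Take a union bound over $j$ and $b\in\{4B,b_0,\dots,b_{j-1}\}$. With probability at least $1-\delta/3$,

$$|E_j(z)|\le\eta\max\{b_{j-1},\|z-z_{j-1}\|\}\qquad(z\in Z,\ 1\le j\le m).\tag{9}$$

**The steps shrink.** Put $F_j=F+R_j$. We show by induction that $\|z_j-z_{j-1}\|\le b_{j-1}$. This holds for $j=1$ because $b_0=2B$. If it holds for $j$, optimality of $z_j$ and (9) give

$$F_j(z_j)\le F_j(z)+\eta\big(4b_j+\|z-z_j\|\big)\qquad(z\in Z).\tag{10}$$

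For $j<m$, let $\Delta=\|z_{j+1}-z_j\|$. Comparing $z_{j+1}$ with $z_j$ in round $j+1$ gives

$$F_j(z_{j+1})+6\eta\Delta^2/b_j\le F_j(z_j)+\eta\max\{b_j,\Delta\}.$$

Together with (10), this yields $6\Delta^2/b_j\le4b_j+\Delta+\max\{b_j,\Delta\}$. If $\Delta>b_j$, the left side exceeds $6\Delta$ while the right side is smaller than $6\Delta$. So $\Delta\le b_j$.

**Stationarity.** It follows that $\|z_m-z_k\|\le2b_k$, and hence $\|\nabla R_m(z_m)\|\le24m\eta$. Since $b_m\le2B/N$ and $\eta\ge\|\hat\alpha\|_2$,

$$\|\nabla^2F_m\|\le27\|\hat\alpha\|_1/\tau+12\eta/b_m\le66\eta/b_m.$$

Apply (10) with $j=m$ at the point $z_m+2^{-m}(z-z_m)$, which is within $2b_m$ of $z_m$. Taylor's theorem gives

$$0\le2^{-m}\nabla F_m(z_m)^\top(z-z_m)+138\eta b_m.$$

Therefore $\nabla F(z_m)^\top(z-z_m)\ge-(276+72m)\eta B$. Finally, $m\le2\iota$. ∎

*Proof of Lemma 6.4.* Write $\pi=\pi_{\rm out}$. Condition on all labels and on the next states outside $I_\star$. This fixes $\hat\alpha$, $\pi$ and $z^\pi$. By (G2), realizability and (F1), with probability at least $1-\delta/6$,

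$$3\sum_{i\in I_\star}\hat\alpha_ig_i^\pi(z^\pi)\le3\kappa\sum_{i\in I_\star}|\hat\alpha_i|+cH\sqrt\iota\|\hat\alpha\|_2.$$

Now condition only on $I_0$ and its next states. Each other index lies in $I_\star$ independently with probability $1/2$. So with probability at least $1-\delta/6$,

$$3\sum_{i\in I_\star}|\hat\alpha_i|\le\tfrac32\|\hat\alpha\|_1+c\sqrt\iota\|\hat\alpha\|_2.$$

Intersect these two events with those of Lemmas 6.1 and 6.3. Using Lemma 6.3, then (G3) and (3),

$$\begin{aligned}\min_ZF-cB\iota^4\|\hat\alpha\|_2&\le F(z_m)+\nabla F(z_m)^\top(z^\pi-z_m)\\&\le J^\pi+\kappa+2\kappa\|\hat\alpha\|_1+cB\iota\|\hat\alpha\|_2.\end{aligned}$$

Lemma 6.1 gives $\min_ZF\ge\min_zL_0(\hat\alpha,z)-c\rho(\hat\alpha)$. None of these constants depends on $c_0$. Since $B\iota^4\|\hat\alpha\|_2\le\rho(\hat\alpha)$, taking $c_0$ large proves the lemma. ∎

*Proof of Corollary 5.2.* Given $\alpha\neq0$, let $\alpha'$ minimize $\frac12\|\alpha'\|_2^2$ subject to $\Phi^\top\alpha'=\Phi^\top\alpha$ and $\|\alpha'\|_1\le\|\alpha\|_1$. Replacing $\alpha$ by $\alpha'$ increases no term of (2). The constraints are polyhedral, so there are multipliers $y\in\mathbb R^d$ and $t\ge0$ with

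$$\alpha_i'=\operatorname{sign}(\phi_i^\top y)\,(|\phi_i^\top y|-t)_+.$$

If $\varsigma\in\{0,\pm1\}^N$ is the sign pattern of $\alpha'$, then $\alpha'$ lies in the subspace

$$\big\{(|\varsigma_i|\phi_i^\top y'-\varsigma_it')_{i\le N}:(y',t')\in\mathbb R^{d+1}\big\}.$$

The pattern is determined by which of the $2N$ vectors $(\pm\phi_i,-1)$ have positive inner product with $(y,t)$. By Sauer's lemma, at most $(2N+1)^{d+1}$ patterns occur.

In each of these subspaces, take a $1/2$-net of the unit sphere with at most $5^{d+1}$ points. By successive approximation, $\alpha'$ is a combination of net points whose coefficients have $\ell_1$ norm at most $2\|\alpha'\|_2$. Spread mass at least $1/2$ uniformly over all net points. Every $f_0$ then has a minimizer $\alpha^{(0)}$ of $\Omega_{\sigma_0}(f_0)$ with $\rho(\alpha^{(0)})\le c\sigma_0\|\alpha^{(0)}\|_2$.

For each template, let $\alpha^{(k)}$ attain $\Omega_{\sigma_1}(f_k)$. If it is nonzero, add its normalization to the dictionary with mass $1/(2M)$. Then $\rho(\alpha^{(k)})\le\sigma_1\|\alpha^{(k)}\|_2$. Apply Theorem 5.1 to $\alpha^{(0)}+\sum_kt_k\alpha^{(k)}$ and use the triangle inequality. ∎

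## D Proof of Lemma C.1

Symmetrize and condition on the pairs $(\xi_i,s_i')$. By (G1), $X_i$ is $a_i$-Lipschitz for the seminorm $\|v\|_\psi=\max_{i,a}|\psi_{i,a}^\top v|$. We cover the ball of radius $b$ in this seminorm by a perceptron argument, following Zhang [2002].

Given $\|v\|\le b$, start from $v'=0$. While some $\psi\in\{\pm\psi_{i,a}\}$ has $\psi^\top(v-v')>\gamma$, add $\gamma\psi/9$ to $v'$. Each update lowers $\|v-v'\|^2$ by at least $\gamma^2/9$, so there are at most $9b^2/\gamma^2$ updates. Counting the possible outputs gives

$$\log\mathcal N(\gamma)\le(9b^2/\gamma^2)\log(2NA+1).$$

Apply (F2) with radius $3b$ and $\gamma_0=b/\sqrt N$. Since $\|a\|_1\le\sqrt N\|a\|_2$, the result is at most $cb\|a\|_2\big(1+\sqrt\iota\log(3\sqrt N)\big)\le cb\iota^{3/2}\|a\|_2$. ∎

## E Proof of Theorem 5.3

Write $B\|f-\Phi^\top\alpha\|$ as a maximum over $\|\theta\|\le B$ and exchange minimum and maximum. This gives $\theta,\xi,h$ with

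$$f^\top\theta=\Omega,\qquad\|\theta\|\le B,\qquad\Phi\theta=B\xi+h,\qquad\|\xi\|_2\le1,\qquad\|h\|_\infty\le\zeta.$$

Put $t=1/(4\max\{1,\Omega+\zeta\})$ and $\Delta=t(\Omega+\zeta)=\frac14\min\{1,\Omega+\zeta\}$.

**Construction.** There are core states $s=\pm1$, probe states $o_1,\dots,o_N,o',o''$, and actions $a=\pm1$. The feature of $x$ is $\frac12(\varphi(x),\chi(x),1)$ and its reward is $\frac12+\frac14\chi(x)$, where:

| $x$ | $\varphi$ | $\chi$ | $\mathrm{err}$ |
|---|---|---|---|
| $(s,a)$ | $af$ | $s$ | $a\zeta$ |
| $(o_i,\cdot)$ | $\phi_i$ | $0$ | $-h_i$ |
| $(o',\cdot)$ | $0$ | $0$ | $0$ |
| $(o'',\cdot)$ | $0$ | $1$ | $0$ |

In the MDP indexed by $\omega=\pm1$, the next state is always a core state, with mean

$$\mathbb E[s'|x]=l(x)+\omega t\,\mathrm{err}(x)/B,\qquad l=(1-1/B)\chi+\omega t\,\varphi^\top\theta/B.$$

This mean is $\omega t\xi_i$ at $o_i$ and $(1-1/B)s+\omega a\Delta/B$ on the core. All means lie in $(-1,1)$, so both MDPs are unichain. The design contains each $o_i$ once, and each of $o',o''$ exactly $n$ times. This gives (a).

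**Closedness.** For $\|w\|\le B$, any policy average or maximum of $q_w$ equals $v_0+v_1s$ on the core, with $|v_0|+|v_1|\le B$. The backup minus $J$ is within $\zeta/4$ of $\frac12+\frac14\chi+v_0-J+v_1l$. This function is linear in the features, with coefficient norm at most $2.5B+3.5\le3B$. Subtracting $w$ gives $D=4B$.

**Realizability.** Write a policy's mean action on the core as $a_0+a_1s$, with $|a_0|+|a_1|\le1$. Take

$$q_w=\frac\chi4+v_1l,\qquad v_1=\frac B{4(1-\omega t\Omega a_1)}\le\frac B3.$$

Then $\|w\|\le5B/6+1/2\le B$. The policy average of $q_w$ on the core is $v_0+v_1s$ with $|v_0|\le1/12$. With $J=\frac12+v_0$, the residual is $v_1\omega t\,\mathrm{err}/B$, of size at most $\zeta/12$.

**Modulus.** In stationarity $\mathbb Es=\omega\Delta\,\mathbb Ea$, and the gain is $\frac12+\frac14\mathbb Es$. So $a\equiv\omega$ is optimal, with gain $\frac12+\frac\Delta4$ and mean feature $\frac12(\omega f,\Delta,1)$.

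Let $\alpha$ attain $\Omega$. Put weights $\omega\alpha_i$ on the $o_i$. Spread total weight $\Delta$ evenly over the copies of $o''$, and total weight $1-\Delta-\omega\sum_i\alpha_i$ evenly over the copies of $o'$. These weights have $\ell_2$ norm at most $2\|\alpha\|_2+n^{-1/2}$ and $\ell_1$ norm at most $2\|\alpha\|_1+1$. Their imbalance is $\frac12\|f-\Phi^\top\alpha\|$. This proves (b).

**Testing.** Every policy has $\mathbb Es=\omega\Delta a_0/(1-\omega\Delta a_1)$. It therefore loses at least $\Delta/4$ whenever $\omega a_0\le0$.

Only the samples at $o_1,\dots,o_N$ depend on $\omega$. The KL divergence between the two data distributions is at most $3t^2\|\xi\|_2^2\le3/16$. By Pinsker's inequality, their total variation distance is below $1/3$. Hence $\Pr_\omega(\omega a_0\le0)\ge1/3$ for some $\omega$, which proves (c). ∎

## F Auxiliary Lemmas

We use four standard facts.

**(F1) McDiarmid's inequality.** Suppose $Y$ is a function of independent variables and changes by at most $c_i$ when the $i$-th is changed. Then $Y\le\mathbb EY+(\frac12\sum_ic_i^2\log(1/\delta))^{1/2}$ with probability at least $1-\delta$.

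**(F2) Dudley's bound.** Let functions $X_i$ vanish at $z^\circ$ and be $a_i$-Lipschitz for a pseudometric. Consider a set within distance $R$ of $z^\circ$, with covering numbers $\mathcal N(\gamma)$. For independent signs $\epsilon_i$ and $0<\gamma_0\le R/2$, the supremum over this set satisfies
$$\mathbb E\sup_z\Big|\sum_i\epsilon_iX_i(z)\Big|\le c\gamma_0\|a\|_1+c\|a\|_2\int_{\gamma_0}^R\sqrt{\log2\mathcal N(\gamma)}\,d\gamma.$$

**(F3) Regret bounds.** Projected gradient descent with step $\eta$ and gradients $h_t$ has linearized regret at most $\mathrm{diam}^2/(2\eta)+\frac\eta2\sum_t\|h_t\|^2$. Consider exponential weights with KL projection onto a closed convex set of distributions on $k$ points, started at the projection of the uniform distribution. If $\eta|h_{t,u}|\le1$, its regret is at most $(\log k)/\eta+\eta\sum_{t,u}p_{t,u}h_{t,u}^2$.

**(F4) Proximal maps.** Let $G$ be proper, closed and convex, and let $y^*$ minimize $G+\frac\lambda2\|\cdot-y\|^2$. Then $\lambda(y-y^*)$ is a subgradient of $G$ at $y^*$. It is $\lambda$-Lipschitz in $y$, and its norm is at most that of any subgradient of $G$ at $y$.
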